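# Self-triggered Stabilization of Discrete-time Linear Systems at the Data-rate Limit with Memoryless Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a known, disturbance-free discrete-time linear system with a stabilizing feedback gain, whose spatially distributed sensors send symbols from finite alphabets to a self-triggering mechanism. Wakaiki gave a norm condition on the number of quantization levels that is sufficient for exponential convergence. We replace it by a spectral condition that is necessary and sufficient. For every decay rate above the spectral radius of the closed-loop matrix, we also determine the possible average inter-sampling times, apart from one boundary value. These limits bind arbitrary encoders, yet memoryless encoders approach them, for all initial states in a known ball. Each sensor rounds a prescheduled linear function of its current measurement and sends the result modulo its alphabet size. The decoder has memory and chooses the vector fed to the gain. Under a nonresonance condition on the eigenvalues, the strategy can be built on a given triggering rule. The transient constant is not optimized.

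**Index Terms.** Data-rate limits, networked control systems, quantized control, self-triggered control.

## I. Introduction

This paper asks how coarse the quantization, and how rare the sampling, can be in a self-triggered loop with spatially distributed sensors. We are particularly interested in sensors that store no past measurements and know neither the input nor the data of other sensors.

Zooming quantizers stabilize linear systems with finitely many symbols [1], and the smallest possible data rate is determined by the unstable eigenvalues [2], [3]. With several sensors, there is one rate inequality for each group of sensors [4], [5]. The schemes that approach the limits in [4]–[6] use encoders with memory, together with assumptions on how the modes are distributed among the sensors. A trade-off between the bit rate and the frequency of transmissions is given in [7] for an encoder that decides when to transmit.

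In self-triggered control [8], [9], the next sampling time is computed from data already received. Wakaiki [10] designed such a mechanism for quantized data from distributed sensors. Suppose that $\|(A+BK)^k\|_\infty\le\Gamma\gamma^k$ with $\gamma<1$. The main theorem of [10] gives exponential convergence if the number $N$ of levels per coordinate and the triggering threshold $\sigma$ satisfy

$$\frac{\|K\|_\infty}{N}\le\sigma<\frac{1-\gamma}{\Gamma\|B\|_\infty}.\tag{1}$$

This approach has been extended to output feedback [11], consensus [12], and contracting nonlinear systems [13], in each case with sufficient conditions.

One way to dispense with encoder memory is binning, in which distant quantization cells share an index. It is used for decentralized stabilization in [14], and with random labels for moment stabilization of scalar plants in [15]. Memoryless encoders for state estimation are studied in [16], and modulo quantizers for signal acquisition in [17]. To our knowledge, memoryless encoders have not been shown to approach the multi-sensor limits with a guarantee for every initial state.

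We keep the plant, the hold, the alphabets, and the communication links of [10], and redesign the encoders, the decoder, and the triggering mechanism. The results are as follows.

- For $N\ge2$ and any stabilizing $K$, exponential convergence is achievable if and only if $N>N_*$. The number $N_*$ depends only on $A$ and on the partition of the state among the sensors. It is at most $\max\{1,\varrho(A)\}$, where $\varrho$ denotes the spectral radius. In the example of [10], two levels suffice, whereas (1) requires 37.
- For every decay rate $\omega\in(\varrho(A+BK),1)$, we find the attainable average inter-sampling times, except for the boundary value. This also holds for jointly observable outputs, with no assumption on the Jordan structure.
- These limits are approached by memoryless modulo encoders whose coefficients depend only on the clock. If no ratio of distinct eigenvalues of $A$ is a root of unity, the mechanism can be built on a triggering rule designed for the unquantized loop.

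The cost falls on the decoder, which searches over long blocks of data and applies short probing inputs. The overshoot may be much larger than in [10].

The proof has to overcome two difficulties. First, the inputs shift the measurements relative to the quantization cells, and the encoders cannot compensate. We show that one table of coefficients leaves only boundedly many candidate states, whatever the shifts. This step adapts the independent-subset argument of Zyablov and Pinsker for list decoding [18]. Second, the remaining candidates must be separated without instructing the encoders. We do so by steering the plant until a cell boundary lies between two candidates. Acting on an encoder through the plant is familiar from [5], [15], where it serves to send messages to encoders with memory.

Section II describes the system. Section III contains the results and their proofs. Section IV gives examples, and Section V concludes.

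*Notation.* We write $\|\cdot\|_\infty$ for the maximum norm, $\#$ for cardinality, and $\log^+a:=\log\max\{1,a\}$. Time intervals consist of integers. An *arc* is an interval of $\mathbb R/\mathbb Z$, and real numbers are read modulo 1 when compared with arcs. Determinants and volumes on the zero space equal 1.

## II. Networked control system

### A. Plant, sensors, and controller

Consider

$$x(k+1)=Ax(k)+Bu(k),\qquad u(k)=Kq_\ell\quad(k_\ell\le k<k_{\ell+1}),\tag{2}$$

where $x(k),q_\ell\in\mathbb R^n$, $k_0=0$, and $1\le k_{\ell+1}-k_\ell\le\tau_{\max}$ for a given $\tau_{\max}\in\mathbb N$. Put $A_{\rm cl}:=A+BK$.

At each sampling time, sensor $i\in\{1,\dots,\eta\}$ measures $y_i=C_ix\in\mathbb R^{n_i}$ and sends one of $M_i\ge2$ symbols. Let $C$ be obtained by stacking the $C_i$. The setting of [10], which we call the *state-measurement case*, is $C=I_n$ and $M_i=N^{n_i}$.

**Assumption 2.1.** $\varrho(A_{\rm cl})<1$, and $(C,A)$ is observable.

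**Assumption 2.2.** The initial state satisfies $\|x(0)\|_\infty\le E_0$ for a known $E_0>0$.

A *strategy* determines $q_\ell$ and $k_{\ell+1}$ from $E_0$ and the symbols sent up to time $k_\ell$. For our impossibility result, the symbol of a sensor may depend on $E_0$, on all its own samples so far, and on all earlier symbols of all sensors.

**Definition 2.3.** Let $\omega\in(0,1)$ and $T\ge1$. A strategy *attains* $(\omega,T)$ if there are $\Omega,c\ge0$, independent of $E_0$, such that

$$\|x(k)\|_\infty\le\Omega E_0\omega^k,\qquad k_\ell\ge T\ell-c$$

for all $k,\ell\ge0$ and all $\|x(0)\|_\infty\le E_0$.

Thus $T$ is a guaranteed average inter-sampling time. Exponential convergence in the sense of [10] means that $(\omega,1)$ is attained for some $\omega<1$.

### B. Modulo encoding scheme

A *modulo encoder* sends, at a sampling time $k$, the symbol

$$s_i(k)=\left\lfloor\frac{\vartheta_i(k)^\top y_i(k)}{E_0\omega^k}\right\rfloor\bmod M_i,\tag{3}$$

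where $\vartheta_i(k)\in\mathbb R^{n_i}$ is a periodic sequence fixed in advance. For a scalar sensor, this is a uniform zooming quantizer whose indices wrap around. We will use the fact that $\lfloor Mz\rfloor\bmod M=s$ if and only if $z$ lies in the arc $[s/M,(s+1)/M)$.

### C. Structure of decoder and self-triggering mechanism

The feedback gain and the self-triggering mechanism receive the same symbols and run identical decoders. Time is divided into blocks of length $P=L+L'$. The decoder keeps an estimate $\hat x$, with $\hat x(0)=0$, which obeys

$$\hat x(k+1)=A\hat x(k)+Bu(k)$$

except for a reset at the end of each block. In a *block strategy*, each block has two phases.

1. The *data phase* lasts $L$ steps. Its sampling times and held vectors $q_\ell$ are computed from the estimate at the start of the block. We call this assignment a *plan*.
2. The *probing phase* lasts $L'$ steps. Every instant is a sampling time, and $q_\ell=\hat x(k_\ell)+w(k_\ell)$ for a probing signal $w$.

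A *nominal rule* assigns to each initial state a sequence of sampling times starting at 0, with gaps at most $\tau_{\max}$. An example is $k_{\ell+1}=k_\ell+\tau(x(k_\ell))$. The rule *attains $(\omega_0,T_0)$ without quantization* if, for $q_\ell=x(k_\ell)$,

$$\|x(k)\|_\infty\le\Omega\,\omega_0^k\|x(0)\|_\infty,\qquad k_\ell\ge T_0\ell-c$$

with constants independent of $x(0)$.

A plan *follows* the rule if it sets $q_\ell=\hat x(k_\ell)$, uses the nominal sampling times of the estimate up to a switching time, and samples at every remaining instant of the data phase.

## III. Self-triggered stabilization at the data-rate limit

For a nonempty set $J\subset\{1,\dots,\eta\}$, the states that the other sensors cannot observe form the $A$-invariant subspace

$$V_J:=\{v\in\mathbb R^n: C_iA^kv=0\text{ for all }i\notin J,\ k\ge0\}.$$

Put $r_i:=\log M_i$ and $r_J:=\sum_{i\in J}r_i$. Counting eigenvalues with multiplicity, define

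$$h_J(\omega):=\sum_{\lambda\in\operatorname{spec}(A|_{V_J})}\log^+\frac{|\lambda|}{\omega},\qquad T_*(\omega):=\min_{J\neq\emptyset}\frac{r_J}{h_J(\omega)}\in(0,\infty].\tag{4}$$

We first study how often the sensors see an estimation error. We then construct encoders that shrink the error bound from block to block. After that we prove the main theorems and summarize the design.

### A. Visibility of estimation errors

In this subsection and the next, fix $\rho\in(\varrho(A_{\rm cl}),1)$ that is not the modulus of an eigenvalue of $A$, and fix $S$ with $1\le S<T_*(\rho)$.

Put $F:=A/\rho$. Let $X^+$ and $X^-$ be the spectral subspaces of $F$ for the eigenvalues outside and inside the unit circle. Define a Euclidean norm by

$$|v^++v^-|^2:=\sum_{k\ge0}\big(\|(F|_{X^+})^{-k}v^+\|_2^2+\|F^kv^-\|_2^2\big),\qquad v^\pm\in X^\pm.$$

Then $X^+\perp X^-$, $|Fv|\ge|v|$ on $X^+$, and $|Fv|\le|v|$ on $X^-$. We also write $|\cdot|$ for the induced matrix norm, and set $\Lambda:=\max\{1,|F|\}$.

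The pairs $(A,BK)$ and $(A_{\rm cl},BK)$ have the same reachable subspace $\mathcal R$. The matrices $A$ and $A_{\rm cl}$ induce the same map on $\mathbb R^n/\mathcal R$, and its spectral radius is below $\rho$. Hence

$$X^+\subset\mathcal R.\tag{5}$$

Let $d$ be the least positive integer such that $\lambda^d=\mu^d$ whenever $\lambda,\mu$ are nonzero eigenvalues of $A$ and $\lambda/\mu$ is a root of unity. We call $A$ *nonresonant* if $d=1$.

When $d>1$, an error can be invisible to a sensor on a whole residue class of times, so we treat the classes separately. Put $G:=F^d|_{X^+}$ and $\mathcal I:=\{1,\dots,\eta\}\times\{0,\dots,d-1\}$. For $p=(i,t)\in\mathcal I$, define

$$C_p:=C_iF^t,\qquad r_p:=r_i,\qquad \mathcal N_p:=\{v\in X^+:C_pG^jv=0\text{ for all }j\ge0\}.$$

For $v\in X^+$, let $[v]_p$ be the distance from $v$ to $\mathcal N_p$. Since $G\mathcal N_p=\mathcal N_p$ and $G$ does not decrease norms,

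$$[Gv]_p\ge[v]_p.\tag{6}$$

For $Q\subset\mathcal I$, let $U_Q:=\bigcap_{p\notin Q}\mathcal N_p$, with $U_{\mathcal I}=X^+$. Observability gives $U_\emptyset=\{0\}$. For a $G$-invariant subspace $U$, put $H(U):=\log|\det(G|_U)|$.

The first lemma shows that splitting into residue classes creates no new rate constraint. Its proof uses the maximal-minimizer argument known from Harder–Narasimhan filtrations.

**Lemma 3.1.** Every nonempty $Q\subset\mathcal I$ satisfies $S\,H(U_Q)<\sum_{p\in Q}r_p$.

*Proof.* For $G$-invariant $U\subset X^+$, define

$$f(U):=\sum_{p:\,C_pU\ne\{0\}}r_p-S\,H(U).$$

This function takes finitely many values. We have $H(U+U')+H(U\cap U')=H(U)+H(U')$. Checking each $p$ separately then gives

$$f(U+U')+f(U\cap U')\le f(U)+f(U').$$

Hence a sum of minimizers is a minimizer, and there is a largest minimizer $U_*$. Replacing $U$ by $FU$ only permutes the residues $t$ cyclically, so $f(FU)=f(U)$. Therefore $FU_*=U_*$.

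Suppose that $U_*\neq\{0\}$. Then $J:=\{i:C_iU_*\ne\{0\}\}$ is nonempty by observability, and $U_*\subset V_J$. It follows that

$$f(U_*)\ge d\,\big(r_J-Sh_J(\rho)\big)>0=f(\{0\}),$$

a contradiction. Thus $f(U)>0$ for all nonzero $U$. Since $C_pU_Q=\{0\}$ for $p\notin Q$, the assertion follows if $U_Q\neq\{0\}$. Otherwise it is trivial. ∎

The second lemma is a quantitative version of a weak form of the Skolem–Mahler–Lech theorem. It is proved in the Appendix.

**Lemma 3.2.** Let $p\in\mathcal I$ and $v\in X^+$ satisfy $[v]_p\ge m^2$. Then

$$\#\{0\le j<m:\|C_pG^jv\|_\infty<m\}=o(m)$$

as $m\to\infty$, uniformly in $p$ and $v$.

### B. Generating error bounds from modulo symbols

Fix $\varepsilon>0$ and $c_0\ge0$. For $m\in\mathbb N$, put $L:=md$ and $\delta:=\exp(\varepsilon L)$. Asymptotic notation refers to $m\to\infty$ and is uniform in the points, arcs, and sampling sets below.

Call $\mathcal K\subset[0,L)$ *rich* if

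$$\#\{j\in[j_0,m):jd+t\in\mathcal K\}\ge\frac{m-j_0}{S}-c_0\qquad(0\le t<d,\ 0\le j_0\le m).\tag{7}$$

Let $\mathcal G$ be a maximal subset of the unit ball of $X^+$ such that $|F^L(g-g')|\ge1$ for distinct $g,g'\in\mathcal G$. Comparing volumes gives $\#\mathcal G\le\exp(O(L))$. By maximality and the choice of norm, each $e\in\mathbb R^n$ with $|e|\le1$ has a point $g(e)\in\mathcal G$ with

$$|F^k(e-g(e))|\le2\qquad(0\le k\le L).\tag{8}$$

The next lemma is the main step. The order of its quantifiers matters: one table serves all rich sampling sets and all positions of the arcs.

**Lemma 3.3.** There is $W\in\mathbb N$ such that, for all large $m$, there exist $\theta_{i,k}\in\mathbb R^{n_i}$, $0\le k<L$, with the following property. Let $\mathcal K$ be rich, and let $I_{i,k}$ be arcs of length $1/M_i$. Then there is a list of at most $W$ points of $\mathcal G$ such that every $e$ satisfying

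$$|e|\le1,\qquad\theta_{i,k}^\top C_iF^ke\in I_{i,k}\quad(1\le i\le\eta,\ k\in\mathcal K)\tag{9}$$

obeys $|F^L(e-g)|\le\delta$ for some listed $g$.

*Proof.* **Step 1: constants and discretization.** By Lemma 3.1, we can choose $\alpha<1/10$ with $1/\alpha\in\mathbb N$, and $\beta>0$, such that the numbers $\tilde r_{(i,t)}:=\tilde r_i:=-\log(1/M_i+5\alpha)>0$ satisfy

$$H(U_Q)+\beta\le\frac1S\sum_{p\in Q}\tilde r_p\qquad(\emptyset\ne Q\subset\mathcal I).\tag{10}$$

By the Weierstrass theorem, there are nonnegative trigonometric polynomials $\varphi_i$ of period 1 that are at least 1 on $[0,1/M_i+3\alpha]$ and have mean at most $1/M_i+4\alpha$. Let $D\ge1$ bound their degrees. Choose $\varepsilon'\in(0,1)$ and then $R\in\mathbb N$ such that

$$\Lambda^{\varepsilon'}<\exp(\varepsilon),\qquad R\beta\varepsilon'>d\log(1+\alpha^{-\eta}).\tag{11}$$

Take $\kappa>0$ such that $|\theta^\top C_iv|\le\alpha$ for all $i$, $\theta\in[0,\kappa]^{n_i}$, and $|v|\le2$. None of these constants depends on $m$. Draw the $\theta_{i,k}$ independently and uniformly from $[0,\kappa]^{n_i}$.

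A *record* consists of a rich set $\mathcal K$ and closed arcs $I'_{i,k}$, $k\in\mathcal K$, of length $1/M_i+3\alpha$ with left endpoints in $\alpha\mathbb Z$. There are at most $(1+\alpha^{-\eta})^L$ records. A point $g\in\mathcal G$ *fits* a record if $\theta_{i,k}^\top C_iF^kg\in I'_{i,k}$ for all $i$ and all $k\in\mathcal K$.

The $\alpha$-neighborhood of an arc of length $1/M_i$ lies in an arc of this kind. By (8), for any $\mathcal K$ and $I_{i,k}$ as in the lemma, there is therefore a single record that $g(e)$ fits for all solutions $e$ of (9).

**Step 2: counting points by type.** Let $g_1,\dots,g_a\in\mathcal G$ with $a\le R$. Define

$$Z_a:=\{\nu\in\mathbb Z^a:\|\nu\|_\infty\le D,\ \nu_a\ne0\},\qquad z_\nu:=\sum_{l=1}^a\nu_lg_l.$$

For $p\in\mathcal I$, let $j_p$ be the largest $j\in[0,m]$ such that $[G^jz_\nu]_p\le m^2$ for some $\nu\in Z_a$. It exists because $|g_a|\le1$. Let $\nu^p$ be the lexicographically first such $\nu$ for $j=j_p$.

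We call $(j_p,\nu^p)_{p\in\mathcal I}$ the *type* of $g_a$ over $g_1,\dots,g_{a-1}$. There are $m^{O(1)}$ types. We call $g_a$ *new* if $\min_pj_p<(1-\varepsilon')m$. Put $Q(j):=\{p:j_p\le j\}$.

Fix $g_1,\dots,g_{a-1}$. Suppose that two choices $g,g'$ of $g_a$ have the same $\nu^p$, with times $j_p,j_p'$. Subtracting their combinations, and using (6) and $|\nu^p_a|\ge1$, we obtain

$$[G^j(g-g')]_p\le2m^2\qquad(0\le j\le\min\{j_p,j'_p\}).\tag{12}$$

We claim that the number of choices of $g_a$ of a given type is at most

$$m^{O(1)}\exp\Big(\sum_{j=0}^{m-1}H(U_{Q(j)})\Big).\tag{13}$$

The open balls of radius $1/2$ in $X^+$ around the corresponding points $G^mg_a$ are disjoint. By (12), they lie in a translate of

$$Y:=\{y\in X^+:[G^{j_p-m}y]_p\le3m^2\text{ for all }p\}.$$

So it suffices to bound the volume of $Y$.

Enumerate $\mathcal I$ as $p_1,\dots,p_{\eta d}$ in nondecreasing order of $j_p$, and put $U_l:=U_{\{p_1,\dots,p_l\}}$. These $G$-invariant subspaces increase from $U_0=\{0\}$ to $X^+$, and $U_{l-1}=U_l\cap\mathcal N_{p_l}$. In particular, $[\cdot]_{p_l}$ is a norm on $U_l/U_{l-1}$.

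Write $y=\sum_ly_l$ with $y_l\in U_l\cap U_{l-1}^\perp$. The constraint indexed by $p_l$ does not involve $y_1,\dots,y_{l-1}$. Once the later components are fixed, any two permitted values of $y_l$ satisfy $[G^{j_{p_l}-m}(y_l-y_l')]_{p_l}\le6m^2$. They therefore form a set of volume at most

$$m^{O(1)}\exp\big((m-j_{p_l})(H(U_l)-H(U_{l-1}))\big).$$

Each $Q(j)$ is an initial segment of the enumeration, so these exponents sum to $\sum_{j<m}H(U_{Q(j)})$. Fubini's theorem gives (13).

**Step 3: probability of fitting.** Fix a record and $g_1,\dots,g_R$. Call $(i,k)$, with $k\in\mathcal K$, *active for* $a$ if $\|C_iF^kz_\nu\|_\infty\ge m$ for all $\nu\in Z_a$.

Consider the type of $g_a$, and let $p=(i,t)$. If $j_p<m$, then $[G^{j_p+1}z_\nu]_p>m^2$ for each of the boundedly many $\nu\in Z_a$. By Lemma 3.2 and (7), at least

$$(m-j_p)/S-o(m)\tag{14}$$

pairs $(i,k)$ with $k\equiv t\pmod d$ are active for $a$. This is also true, trivially, if $j_p=m$.

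Now fix $(i,k)$, and let $\mathcal A$ be the set of indices $a$ for which it is active. Let $\psi$ be the left endpoint of $I'_{i,k}$. The probability that $\theta_{i,k}^\top C_iF^kg_a\in I'_{i,k}$ for all $a$ is at most

$$\mathbb E\prod_{a\in\mathcal A}\varphi_i\big(\theta_{i,k}^\top C_iF^kg_a-\psi\big).$$

Expand the product into its boundedly many Fourier terms. The term whose frequencies all vanish is at most $(1/M_i+4\alpha)^{\#\mathcal A}$.

In any other term, the last index $a$ with nonzero frequency belongs to $\mathcal A$. That term is a bounded multiple of $\exp(2\pi\mathrm i\,\theta_{i,k}^\top C_iF^kz_\nu)$ with $\nu\in Z_a$. Since $(i,k)$ is active for $a$, the expectation of this exponential has modulus at most $1/(\pi\kappa m)$. For large $m$, the probability is therefore at most $\exp(-\tilde r_i\,\#\mathcal A)$.

By independence and (14), the probability that $g_1,\dots,g_R$ all fit is at most $\pi_1\cdots\pi_R$, where

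$$\pi_a:=\exp\Big(-\frac1S\sum_{j=0}^{m-1}\sum_{p\in Q(j)}\tilde r_p+o(m)\Big)$$

is computed from the type of $g_a$. In particular, $\pi_a$ depends only on $g_1,\dots,g_a$.

If $g_a$ is new, then $Q(j)\ne\emptyset$ for more than $\varepsilon'm$ indices $j<m$. For fixed $g_1,\dots,g_{a-1}$, the estimates (10) and (13) thus give

$$\sum_{g_a\text{ new}}\pi_a\le\exp(-\beta\varepsilon'm+o(m)).$$

Sum successively over $g_R,\dots,g_1$, and then over records. The probability that some record is fitted by $R$ successively new points is at most

$$(1+\alpha^{-\eta})^{md}\exp(-R\beta\varepsilon'm+o(m)),$$

which tends to zero by (11). Fix a table for which this event does not occur.

**Step 4: the list.** Given a record, take a maximal, possibly empty, sequence $g_1,\dots,g_{a-1}$ of successively new points that fit it. Then $a\le R$, and no fitting point is new over this sequence.

Group the fitting points according to $(\nu^p)_{p\in\mathcal I}$. There are at most $W:=(2D+1)^{R\eta d}$ groups. For $g,g'$ in one group, (12) holds for all $p$ at $j=\lceil(1-\varepsilon')m\rceil$. Since $U_\emptyset=\{0\}$, the function $\max_p[\cdot]_p$ is a norm on $X^+$. Hence, by (11),

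$$|F^L(g-g')|\le O(m^2)\Lambda^{\varepsilon'L}\le\delta-2$$

for large $m$. List one point from each group. Step 1 and (8) complete the proof. ∎

We next reduce the list to one point. Measure time from the start of a block. Suppose that, for a known $\mathcal E>0$ and an unknown $e$,

$$x(k)-\hat x(k)=\mathcal E\rho^kF^ke,\qquad s_i(k)=\left\lfloor\frac{M_i\,\theta_{i,k}^\top y_i(k)}{\mathcal E\rho^k}\right\rfloor\bmod M_i.\tag{15}$$

**Lemma 3.4.** There is $L'\in\mathbb N$ such that, for all large $m$, there exist vectors $\theta_{i,k}$, $L\le k<L+L'$, and a constant $\Gamma_m$ with the following property. Suppose that (15) holds and that the decoder knows at time $L$ a list of at most $W$ points of $\mathcal G$, one of which satisfies $|F^L(e-g)|\le\delta$. Then a probing signal with $|w(k)|\le\Gamma_m\mathcal E$ enables the decoder to find $g^*\in\mathcal G$ with $|F^L(e-g^*)|\le2\delta^2$.

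*Proof.* Call $g,g'\in\mathcal G$ *distant* if $|F^L(g-g')|>\delta^2$. Choose an integer $\chi$, independent of $m$, such that $(\#\mathcal G)^2\delta^{-\chi/2}\to0$. Put $L':=W^2(\chi+1)n$. Divide the probing phase into $W^2$ rounds, each consisting of $\chi+1$ groups of $n$ consecutive instants.

*Choice of the table.* Draw the $\theta_{i,k}$ independently and uniformly from $[0,\delta^{-2}]^{n_i}$. Fix a round and a distant pair, and put $v_k:=F^k(g-g')$. Then $v_k\in X^+$ and $|v_k|>\delta^2$ for $k\ge L$.

By observability, each group contains an instant $k$ at which some sensor $i$ has $\|C_iv_k\|_\infty\ge c'\delta^2$, where $c'>0$ is independent of $m$. For this $(i,k)$, the variable $\zeta:=\theta_{i,k}^\top C_iv_k$ is the sum of a uniform variable on an interval of length at least $c'$ and an independent variable. It lies within $\delta^{-1/2}$ of an integer with probability $O(\delta^{-1/2})$.

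The probability that this happens in all of the last $\chi$ groups is $O(\delta^{-\chi/2})$. By a union bound, we can fix a table such that every round and every distant pair admit $(i,k)$, with $k$ in the round but outside its first group, for which

$$\Delta:=\operatorname{dist}(\zeta,\mathbb Z)\in[\delta^{-1/2},1/2].$$

*Probing.* The decoder assigns one round to each distant pair $g,g'$ in its list and takes $(i,k)$ as above. Put $\psi:=\theta_{i,k}^\top C_i\hat x(k)/(\mathcal E\rho^k)$. The symbol $s_i(k)$ identifies the arc $[s/M_i,(s+1)/M_i)$ containing

$$z:=\psi+\theta_{i,k}^\top C_iF^ke.$$

Under the hypothesis $|F^L(e-g)|\le\delta$, the number $z$ is within $O(\delta^{-1})$ of the prediction $\psi+\theta_{i,k}^\top C_iF^kg$, because $L'$ is independent of $m$. The same holds for $g'$.

During probing, $\hat x(k+1)=A_{\rm cl}\hat x(k)+BKw(k)$. By (5), the values $w(k-n),\dots,w(k-1)$ can shift $\hat x(k)$ by $\mu\mathcal E\rho^kv_k$ for any real $\mu$. This shifts $\psi$ by $\mu\zeta$. Hence some $|\mu|\le\delta^{1/2}$ places the two predictions at $\Delta/2$ and $-\Delta/2$ modulo 1, in some order. Set $w=0$ at the other instants of the round, and in unused rounds. The signal is bounded by $\Gamma_m\mathcal E$ for a constant $\Gamma_m$.

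For large $m$, one hypothesis now implies $z\in(0,1/3)$ and the other implies $z\in(2/3,1)$, modulo 1. No arc $[s/M_i,(s+1)/M_i)$ meets both intervals, since $M_i\ge2$. The symbol therefore refutes at least one hypothesis, and the decoder deletes each refuted point.

A point with $|F^L(e-g)|\le\delta$ is never deleted, and no two survivors are distant. Any survivor $g^*$ thus satisfies $|F^L(e-g^*)|\le\delta+\delta^2\le2\delta^2$. ∎

To close the loop, consider a plan defined for all large $L=md$. To each initial estimate $\xi$, it assigns held vectors and a sampling set $\mathcal K\subset[0,L)$ containing 0, such that the gaps of $\mathcal K\cup\{L\}$ are at most $\tau_{\max}$. We call the plan *admissible* if, for some $c_0$ independent of $L$ and $\xi$,

- (P1) $\mathcal K$ is rich;
- (P2) $\#\mathcal K\le L/S+c_0$;
- (P3) $|\hat x(k)|\le c_0\rho^k|\xi|$ for $0\le k\le L$.

**Lemma 3.5.** Let $\rho<\omega<1$, and let $T=1$ or $1<T<S$. For every admissible plan, there is a block strategy with this plan and with modulo encoders that attains $(\omega,T)$.

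*Proof.* Choose $\varepsilon>0$ with $\rho\exp(2\varepsilon)<\omega$, and apply Lemmas 3.3 and 3.4. Since $L'$ does not depend on $m$, we can fix $m$ so large that $P=L+L'$ satisfies

$$2\delta^2\Lambda^{L'}\rho^P\le\omega^P,\qquad c_0\rho^L|A_{\rm cl}^{L'}|\le\tfrac12\omega^P,\tag{16}$$

and that each block contains at most $P/T$ sampling times. The last requirement is trivial for $T=1$ and follows from (P2) for $T<S$. It gives $k_\ell\ge T\ell-P$.

Take $c_1$ with $|v|\le c_1\|v\|_\infty$ for all $v$, and put $\mathcal E_b:=c_1E_0\omega^{bP}$. Define

$$\vartheta_i(k):=c_1^{-1}M_i(\omega/\rho)^k\theta_{i,k}\qquad(0\le k<P),\tag{17}$$

and extend it periodically. In block $b$, the encoder (3) then coincides with that in (15) for $\mathcal E=\mathcal E_b$.

We prove by induction that $|x(bP)-\hat x(bP)|\le\mathcal E_b$. This holds for $b=0$. If it holds for $b$, then (15) holds in that block with $|e|\le1$, because $x$ and $\hat x$ are driven by the same input.

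The decoder knows $\hat x$, so each symbol of the data phase gives a constraint of the form (9). By (P1) and Lemmas 3.3 and 3.4, it obtains $g^*$. At the end of the block it adds $\mathcal E_bA^Pg^*$ to its estimate. The new error is $\mathcal E_b\rho^PF^P(e-g^*)$, whose norm is at most $\mathcal E_{b+1}$ by (16).

Next, (P3), (16), and the bounds on $w$ and $g^*$ yield

$$\frac{|\hat x((b+1)P)|}{\mathcal E_{b+1}}\le\frac12\,\frac{|\hat x(bP)|}{\mathcal E_b}+\Gamma',$$

where $\Gamma'$ is independent of $b$, $E_0$, and $x(0)$. Hence $|\hat x(bP)|\le2\Gamma'\mathcal E_b$.

By (P3), the bound on $w$, and (15), both $\hat x$ and $x-\hat x$ are bounded by a fixed multiple of $\mathcal E_b$ throughout block $b$. This gives $\|x(k)\|_\infty\le\Omega E_0\omega^k$. ∎

### C. Necessary and sufficient condition for exponential convergence

**Theorem 3.6.** Suppose that Assumptions 2.1 and 2.2 hold. Let $\omega\in(0,1)$ and $T\ge1$.

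**(a)** If some strategy attains $(\omega,T)$, then $T\le\min\{T_*(\omega),\tau_{\max}\}$.

**(b)** Suppose that $\omega>\varrho(A_{\rm cl})$, that $T<T_*(\omega)$, and that either $T=1$ or $T<\tau_{\max}$. Then a block strategy with modulo encoders attains $(\omega,T)$. For $T=1$, one can take $q_\ell=\hat x(k_\ell)$ throughout the data phases.

**(c)** Exponential convergence is achievable if and only if $h_J(1)<r_J$ for all nonempty $J$, and it is then achievable with modulo encoders. In the state-measurement case with $N\ge2$, this condition reads

$$N>N_*:=\max_{J\ne\emptyset}\Big(\prod_{\lambda\in\operatorname{spec}(A|_{V_J})}\max\{1,|\lambda|\}\Big)^{1/n_J},\qquad n_J:=\sum_{i\in J}n_i.\tag{18}$$

For $T>1$, the plan used for (b) has a fixed schedule, and its vectors $q_\ell$ are steering commands rather than state estimates. The next theorem keeps a given state-dependent triggering rule and feeds the estimate to the gain.

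**Theorem 3.7.** Suppose that Assumptions 2.1 and 2.2 hold, that $A$ is nonresonant, and that a nominal rule attains $(\omega_0,T_0)$ without quantization. If

$$\max\{\omega_0,\varrho(A_{\rm cl})\}<\omega<1,\qquad1\le T<\min\{T_0,T_*(\omega)\},$$

then $(\omega,T)$ is attained by a block strategy with modulo encoders whose plan follows this rule.

We comment on the results before proving them. By Theorem 3.6(c) and the theorem of [10], condition (1) with $N\ge2$ implies (18). In the state-measurement case, $\dim V_J\le n_J$, and hence

$$N_*\le\max\{1,\varrho(A)\},\qquad T_*(\omega)\ge\frac{\log N}{\log^+(\varrho(A)/\omega)}.\tag{19}$$

Thus one bit per coordinate suffices whenever $\varrho(A)<2$, for every stabilizing gain. Theorem 3.7 says that, up to arbitrarily small losses, quantization restricts the asymptotic performance of the nominal rule only through the bound $T_*(\omega)$, which no strategy can exceed.

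*Proof of Theorem 3.6.* (a) This is the standard volume argument of [2], [3], [5], with samples counted in place of time steps. Since $k_\ell\le\tau_{\max}\ell$, we have $T\le\tau_{\max}$.

Fix $J$ with $h_J(\omega)>0$. Let $V$ be the spectral subspace of $A|_{V_J}$ for the eigenvalues with $|\lambda|>\omega$. Given $k$, put $\ell:=\lceil(k+c)/T\rceil$, so that $k_\ell\ge k$. Classify the initial states in $V$ with $\|x(0)\|_\infty\le E_0$ by the first $\ell$ symbols of the sensors in $J$. There are at most $\exp(r_J\ell)$ classes.

Two states in one class produce the same sampling times and inputs before time $k$. Indeed, as long as the inputs agree, the difference of the trajectories stays in $V_J$. The sensors outside $J$ then have equal readings and send equal symbols, and the claim follows by induction.

Consequently, the image of each class under $A^k$ has diameter at most $2\Omega E_0\omega^k$. Comparing volumes in $V$ gives $kh_J(\omega)\le r_J\ell+c''$ for a constant $c''$. Letting $k\to\infty$ yields $Th_J(\omega)\le r_J$.

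(b) The functions $h_J$ are continuous. We can therefore choose $\rho\in(\varrho(A_{\rm cl}),\omega)$, not the modulus of an eigenvalue of $A$, with $T<T_*(\rho)$. By Lemma 3.5, it suffices to find an admissible plan.

If $T=1$, take $S=1$, $\mathcal K=[0,L)$, and $q_\ell=\hat x(k_\ell)$. Then (P1) and (P2) are clear, and (P3) follows from $\varrho(A_{\rm cl})<\rho$.

If $1<T<\tau_{\max}$, choose $S=a/a'$ strictly between $T$ and $\min\{T_*(\rho),\tau_{\max}\}$, where $a'\in\mathbb N$ and $a$ is a prime larger than $d$. This is possible for every sufficiently large prime. Put

$$\mathcal K:=\big(\{0,\dots,n\}\cup\{\lfloor jS\rfloor:j\ge0\}\big)\cap[0,L).$$

The gaps are at most $\lceil S\rceil\le\tau_{\max}$, and (P2) holds. The numbers $\lfloor jS\rfloor$ fill exactly $a'$ residue classes modulo $a$. Since $a$ and $d$ are coprime, exactly $a'$ of any $a$ consecutive terms of a progression $t,t+d,t+2d,\dots$ lie in these classes. This proves (P1).

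Write $\xi=\xi^++\xi^-$ with $\xi^\pm\in X^\pm$. By (5), the first $n$ held vectors can be chosen linearly in $\xi$ so as to cancel $A^n\xi^+$ at time $n$. Set the later held vectors to zero. Then $\hat x(k)=A^k\xi^-$ for $n\le k\le L$, which gives (P3).

(c) Suppose that $(\omega,1)$ is attained. If $h_J(1)>0$, then (a) gives $h_J(1)<h_J(\omega)\le r_J$. If $h_J(1)=0$, the inequality $h_J(1)<r_J$ is trivial.

Conversely, these strict inequalities imply $T_*(\omega)>1$ for $\omega$ near 1, and (b) applies. Substituting $r_J=n_J\log N$ gives (18). ∎

*Proof of Theorem 3.7.* Choose $\rho$ as in part (b) above, with $\rho>\omega_0$ in addition. Take $S$ with $T<S<\min\{T_0,T_*(\rho)\}$.

Let $\mathcal K_0$ be the set of nominal sampling times for the initial state $\xi$. There is $c_2$, independent of $\xi$, such that

$$\#(\mathcal K_0\cap[0,j))\le j/S+c_2\qquad(j\ge0).\tag{20}$$

For $t\in\mathcal K_0\cap[0,L]$, put $\mathcal K(t):=(\mathcal K_0\cap[0,t))\cup[t,L)$. Let $t^*$ be the largest such $t$ with $\#\mathcal K(t)\ge L/S$. It exists because $t=0$ qualifies. The plan uses $\mathcal K:=\mathcal K(t^*)$ and $q_\ell=\hat x(k_\ell)$.

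The estimate follows the nominal closed loop until $t^*$ and the matrix $A_{\rm cl}$ afterwards. Since $\rho>\max\{\omega_0,\varrho(A_{\rm cl})\}$, (P3) holds.

For $j_0\le t^*$, (20) gives $\#(\mathcal K\cap[j_0,L))\ge(L-j_0)/S-c_2$. For $j_0>t^*$, this number equals $L-j_0$. Since $d=1$, this proves (P1).

Finally, let $t'$ be the nominal time following $t^*$. If $t'\le L$, then $\#\mathcal K\le\#\mathcal K(t')+\tau_{\max}<L/S+\tau_{\max}$. If $t'>L$, then $L-t^*<\tau_{\max}$, and (20) gives $\#\mathcal K\le L/S+c_2+\tau_{\max}$. Thus (P2) holds, and Lemma 3.5 applies. ∎

### D. Summary of the design

**Step 0.** Given $(\omega,T)$ as in Theorem 3.6(b) or 3.7, choose $\rho$, $S$, and a plan as in its proof. For a large $m$, draw the tables of Lemmas 3.3 and 3.4, and store the coefficients (17) in the sensors.

The following steps are repeated in each block $b$.

**Step 1.** The mechanism announces the sampling times of the plan, and the sensors answer by (3).

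**Step 2.** The decoder forms the list of Lemma 3.3.

**Step 3.** The decoder probes the distant pairs as in Lemma 3.4, selects a survivor $g^*$, and adds $\mathcal E_bA^Pg^*$ to its estimate.

Randomness is used only in Step 0, where the draw succeeds with probability tending to one as $m\to\infty$. A successful table works for every permitted initial state and in every block. The search in Step 2 is finite but may be exponential in $L$, and the constant $\Omega$ may also be exponential in $L$.

## IV. Examples

*Batch reactor.* In the example of [10], $\varrho(A_{\rm cl})\approx0.9402$ and $\tau_{\max}=20$. With the constants chosen there, condition (1) becomes $12.8803/N\le\sigma<0.3482$, which requires $N\ge37$. For the value $\sigma=0.28$ used there, the guaranteed decay rate is about $0.993$.

The eigenvalues of $A$ are approximately $1.020$, $1.001$, $0.951$, and $0.917$. Thus $A$ is nonresonant and $N_*<2$. For $N=2$ and $\omega>\varrho(A_{\rm cl})$, (19) gives

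$$T_*(\omega)\ge\frac{\log2}{\log(1.021/0.94)}>8.$$

By Theorem 3.6, one bit per coordinate attains every such decay rate with an average inter-sampling time of at least 8. This compares asymptotic guarantees and says nothing about transients.

*Need for wrap-around.* Let $\mathbf 1\in\mathbb R^n$ be the vector of ones. Take $A=(\lambda/n)\mathbf 1\mathbf 1^\top$ with $\lambda>1$, $B=I_n$, $K=-A$, and one sensor per coordinate. For every proper subset $J$, the matrix $A$ vanishes on $V_J$. Hence modulo encoders achieve exponential convergence exactly when $\lambda<N^n$.

Suppose instead that each sensor partitions the line into $N$ intervals, with thresholds depending arbitrarily on earlier symbols. This includes the encoders of [10] under any update rule for their range.

Initial states in $\mathbb R\mathbf 1$ with a common symbol history stay on a line parallel to $\mathbf 1$. The $n(N-1)$ thresholds leave at most $n(N-1)+1$ possible symbol vectors on this line. The volume argument for Theorem 3.6(a) then forces $\lambda<n(N-1)+1$, whatever the decoder.

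For binary sensors, modulo encoders thus handle all $\lambda<2^n$, while interval quantizers require $\lambda<n+1$. No retuning of the encoders of [10] can yield (18) in general.

## V. Conclusion

We have found the exact number of quantization levels needed for self-triggered stabilization with distributed sensors. For decay rates above $\varrho(A_{\rm cl})$, we have also found the limit on the average inter-sampling time. Memoryless modulo encoders approach this limit for all initial states in the given ball, and for nonresonant plants they can be combined with a prescribed triggering rule.

The analysis assumes an exact model and no disturbances. It leaves open the boundary value $T=\min\{T_*(\omega),\tau_{\max}\}$ in general, the resonant case of Theorem 3.7, and the design of efficient decoders with moderate overshoot.

## Appendix: Proof of Lemma 3.2

By the definition of $d$, no ratio of distinct eigenvalues of $G$ is a root of unity. For every integer $\tau\ge1$, the map $z\mapsto z^\tau$ is therefore injective on the spectrum of $G$, and its derivative does not vanish there. By Hermite interpolation, $G$ is a real polynomial in $G^\tau$. Hence every $G^\tau$-invariant subspace is $G$-invariant.

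Fix $p\in\mathcal I$ and $\alpha\in(0,1)$. For $\mathcal Z\subset[0,m_0)$, put

$$\mathcal N(\mathcal Z):=\{v\in X^+:C_pG^jv=0\text{ for all }j\in\mathcal Z\}.$$

We claim that, if $m_0$ is large, then $\mathcal N(\mathcal Z)=\mathcal N_p$ whenever $\#\mathcal Z\ge\alpha m_0$.

We use the differencing argument of Szemerédi's cube lemma. Put $\mathcal Z_0:=\mathcal Z$. Let $\tau_l$ be a most frequent positive difference of elements of $\mathcal Z_l$, and put $\mathcal Z_{l+1}:=\{j\in\mathcal Z_l:j+\tau_l\in\mathcal Z_l\}$. Then

$$\#\mathcal Z_{l+1}\ge\frac{\#\mathcal Z_l\,(\#\mathcal Z_l-1)}{2m_0}.$$

If $m_0$ is large in terms of $\alpha$ and $n$, the sets $\mathcal Z_0,\dots,\mathcal Z_{n+1}$ are therefore all nonempty.

The subspaces $\mathcal N(\mathcal Z_l)$ increase with $l$, so $\mathcal N(\mathcal Z_l)=\mathcal N(\mathcal Z_{l+1})=:U$ for some $l\le n$. By construction, $G^{\tau_l}\mathcal N(\mathcal Z_l)\subset\mathcal N(\mathcal Z_{l+1})$. Thus $U$ is $G^{\tau_l}$-invariant, and so $GU=U$.

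Since $C_pG^jU=\{0\}$ for some $j$, it follows that $U\subset\mathcal N_p$. We also have $\mathcal N_p\subset\mathcal N(\mathcal Z)\subset U$, which proves the claim.

Fix such an $m_0$. There are finitely many sets $\mathcal Z\subset[0,m_0)$ with $\#\mathcal Z\ge\alpha m_0$. By the claim, there is $c_3>0$ such that each of them satisfies

$$\max_{j\in\mathcal Z}\|C_pG^jv\|_\infty\ge c_3[v]_p\qquad(v\in X^+).$$

Now let $[v]_p\ge m^2$ and $m\ge1/c_3$. Apply this inequality to $G^{lm_0}v$ for $l=0,1,\dots$, and use (6). Each interval $[lm_0,(l+1)m_0)$ contains fewer than $\alpha m_0$ indices $j$ with $\|C_pG^jv\|_\infty<m$. Hence $[0,m)$ contains at most $\alpha(m+m_0)$ of them. Since $\alpha$ is arbitrary and $\mathcal I$ is finite, the lemma follows. ∎

## References

[1] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Automat. Control*, vol. 45, 2000.

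[2] G. N. Nair and R. J. Evans, "Exponential stabilisability of finite-dimensional linear systems with limited data rates," *Automatica*, vol. 39, 2003.

[3] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Automat. Control*, vol. 49, 2004.

[4] S. Tatikonda, "Some scaling properties of large distributed control systems," in *Proc. IEEE Conf. Decision and Control*, 2003.

[5] A. S. Matveev and A. V. Savkin, "Multirate stabilization of linear multiple sensor systems via limited capacity communication channels," *SIAM J. Control Optim.*, vol. 44, 2005.

[6] A. P. Johnston and S. Yüksel, "Stochastic stabilization of partially observed and multi-sensor systems driven by Gaussian noise under fixed-rate information constraints," arXiv:1209.4365.

[7] J. Pearson, J. P. Hespanha, and D. Liberzon, "Control with minimal cost-per-symbol encoding and quasi-optimality of event-based encoders," *IEEE Trans. Automat. Control*, vol. 62, 2017.

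[8] A. Anta and P. Tabuada, "To sample or not to sample: Self-triggered control for nonlinear systems," *IEEE Trans. Automat. Control*, vol. 55, 2010.

[9] M. Mazo Jr., A. Anta, and P. Tabuada, "An ISS self-triggered implementation of linear controllers," *Automatica*, vol. 46, 2010.

[10] M. Wakaiki, "Self-triggered stabilization of discrete-time linear systems with quantized state measurements," arXiv:2103.15362.

[11] W. Liu, M. Wakaiki, J. Sun, G. Wang, and J. Chen, "Self-triggered resilient stabilization of linear systems with quantized output," arXiv:2302.06906.

[12] M. Wakaiki, "Self-triggered consensus of multi-agent systems with quantized relative state measurements," arXiv:2210.02648.

[13] M. Wakaiki, "Self-triggered stabilization of contracting systems under quantization," arXiv:2311.07952.

[14] S. Yüksel and T. Başar, "Communication constraints for decentralized stabilizability with time-invariant policies," *IEEE Trans. Automat. Control*, vol. 52, 2007.

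[15] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[16] H. Shimokawa and K. Aihara, "State estimation under information constraints with memory-less encoders," Tech. Rep. METR 2007-56, University of Tokyo, 2007.

[17] O. Ordentlich, G. Tabak, P. K. Hanumolu, A. C. Singer, and G. W. Wornell, "A modulo-based architecture for analog-to-digital conversion," *IEEE J. Sel. Topics Signal Process.*, vol. 12, 2018.

[18] V. V. Zyablov and M. S. Pinsker, "List concatenated decoding," *Problemy Peredachi Informatsii*, vol. 17, no. 4, 1981.
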